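# Conservatism of robust temporal logic control by dynamic programming with few expectations per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed on a finite abstraction of a general Markov decision process comes with a certified satisfaction probability, which is usually conservative. Haesaert, Soudjani and Abate derive such a certificate from an $(\epsilon,\delta)$-probabilistic simulation relation, using a Bellman recursion that takes one expectation per step and subtracts $\delta$. We determine how far it can be improved. For co-safe properties whose automaton accepts as soon as acceptance is unavoidable, their bound on the failure probability is at most twice the best bound implied by the relation. The worst ratio is $2-e\delta\ln(1/\delta)+O(\delta)$. As $\delta\to0$, no deterministic backward scheme that sees the kernel through one expectation per step improves on the factor two. With one batch of $k$ expectations per step, and $\delta$ polynomially small in $k$, the best ratio exceeds one by $k^{-5/4}$, up to logarithmic factors.

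## 1 Introduction

Formal controller synthesis for stochastic systems with continuous states is commonly carried out on a finite abstraction. The mismatch between the two models must then be paid for in the certified probability. If the payment is larger than necessary, a good controller may be rejected, or the abstraction refined at great cost.

Haesaert, Soudjani and Abate [1] measure this mismatch for general Markov decision processes (gMDPs) by an output deviation $\epsilon$ and a per-step probability deviation $\delta$. Their robust operator subtracts $\delta$ from an ordinary Bellman update. It needs just one product of the transition kernel with a vector, which matters when a large kernel is stored implicitly, as in the tensor-based tool SySCoRe [4].

We compare the failure probability certified in this way with the smallest one that follows from the simulation relation. For finite abstractions, and under a mild normalisation of the automaton, we prove three results.

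- The ratio is at most two, for every model, property and horizon. The reach-and-stay property used as an example in [1] gives the worst case, up to $O(\delta)$.
- As $\delta\to0$, the factor two is optimal among all deterministic backward schemes with one expectation per step.
- With a batch of $k\ge2$ expectations per step, the optimal ratio of such schemes lies between
$$1+c\,(k\ln k)^{-5/4}\qquad\text{and}\qquad 1+C\,k^{-5/4}(\ln k)^{1/4}.$$
The lower bound requires $\delta\le c\,(k\ln k)^{-7/4}$. The natural extension of [1] to $k$ thresholds has limiting ratio $1+1/k$, so it is not optimal for large $k$.

**Related Work.** The simulation relations and their control refinement come from [2]. The operator of [1] is analysed further in [3] and implemented in [4]. Tensor methods for robust MDPs are developed in [5]. Bian and Abate [6] give a tight bound on the distance between traces in terms of $\delta$ and the horizon. To our knowledge, no earlier work bounds the loss of the operator against the best guarantee for a given abstraction, or proves limits for its possible replacements.

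The best guarantee is given by robust dynamic programming with total-variation uncertainty [7, 8], whose dual form is that of conditional value-at-risk [9]. We use it only as a benchmark. Recent algorithms for robust MDPs [10, 11] assume an explicit kernel or an oracle for worst-case expectations, whereas we allow only ordinary expectations.

Our proofs borrow random linear sketches [12, 13], the idea of charging errors to the total variance of the value function [14], and the elliptical potential argument [15].

Section 2 states the problems. Section 3 treats one expectation per step, and Section 4 treats several. Section 5 works out the extremal example. Proofs are collected in the appendix.

## 2 Problem statement: conservatism of robust satisfaction

### 2.1 Preliminaries and notations

Fix $\delta\in(0,1)$. For a measure $P$ on a finite set and a real function $W$, write $PW=\sum_xP(x)W(x)$. The point mass at $s$ is $[s]$. For a probability measure $P$, let $\operatorname{Var}$ be the variance of $W$ under $P$, and define the *trimmed expectation*
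$$\Phi(P,W)=\min\{\tilde PW:\ 0\le\tilde P\le P,\ \tilde P\text{ has mass }1-\delta\}.\tag{1}$$
It is nondecreasing and superadditive in $W$, and $\Phi(P,sW+c)=s\Phi(P,W)+(1-\delta)c$ for $s\ge0$. If $W$ takes values in $[0,1]$, then
$$\Phi(P,W)=\max_{c\in[0,1]}\big(P\min(W,c)-\delta c\big),\qquad PW-\delta\le\Phi(P,W)\le PW.\tag{2}$$
Indeed, $\tilde PW\ge P\min(W,c)-\delta c$ always holds. There is equality when $\tilde P$ keeps all the mass below $c$ and none above it.

### 2.2 General Markov decision processes and simulation relations

A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb U,h,\mathbb Y)$ has Polish state and input spaces, an initial distribution $\pi$, a kernel $\mathbb T(\cdot|x,u)$, and an output map $h$ into a metric space $(\mathbb Y,\mathbf d)$.

**Definition 1 ([1, 2]).** We write $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$ if there are a measurable relation $\mathcal R\subset\mathbb X_1\times\mathbb X_2$ and a measurable interface $\mathcal U_v$ such that:

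1. related states have outputs at distance at most $\epsilon$;
2. for related $x_1,x_2$ and every $u_1$, the distributions $\mathbb T_1(\cdot|x_1,u_1)$ and $\mathbb T_2(\cdot|x_2,\mathcal U_v(u_1,x_1,x_2))$ have a coupling, measurable in $(u_1,x_1,x_2)$, that gives $\mathcal R$ mass at least $1-\delta$;
3. $\pi_1$ and $\pi_2$ have a coupling that gives $\mathcal R$ mass at least $1-\delta$.

By the refinement construction of [2], a control strategy for $\mathbf M_2$ can maintain a copy of $x_1$ and choose abstract inputs, so that the pair follows these couplings while it remains related. Throughout, $\mathbf M_1$ has finitely many states and inputs, and $\mathbf M_2$ is arbitrary.

### 2.3 Robust satisfaction of scLTL properties

A syntactically co-safe (scLTL) property is represented by a labelling $\mathsf L:\mathbb Y\to\Sigma$ and a deterministic automaton $(Q,q_0,\Sigma,F,\mathsf t)$ with $F$ absorbing [16]. We assume throughout:

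**(A)** $q_0\notin F$, and each $q\notin F$ has an output $y$ with $\mathsf t(q,\mathsf L(y))\notin F$.

For an unbounded property that can be violated, this is only a normalisation. Repeatedly adding the offending locations to $F$ does not change the accepted output traces.

For a horizon $N\le\infty$, the best guarantee implied by the relation is
$$p^*=\inf_{\mathbf M_2:\ \mathbf M_1\preceq^\delta_\epsilon\mathbf M_2}\ \sup_{\mathbf C}\ \mathbb P_{\mathbf C\times\mathbf M_2}(\text{the output trace is accepted by time }N).$$

Let $\bar{\mathsf t}(q,x)=\{\mathsf t(q,\mathsf L(y)):\mathbf d(y,h_1(x))\le\epsilon\}$. A *rule* $\Psi$ assigns a number in $[0,1]$ to each distribution $P$ and $[0,1]$-valued function $W$. Starting from $V_0=0$, it generates the recursion
$$\begin{aligned}
W_j(x,q)&=\min_{q'\in\bar{\mathsf t}(q,x)}\big(\mathbf 1_F(q')+\mathbf 1_{Q\setminus F}(q')V_j(x,q')\big),\\
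V_{j+1}(x,q)&=\max_u\Psi\big(\mathbb T_1(\cdot|x,u),W_j(\cdot,q)\big).
\end{aligned}\tag{3}$$
Its result is $r^\Psi=\Psi(\pi_1,W_N(\cdot,q_0))$. For $N=\infty$ we take the supremum over finite horizons. The optimised robust probability of [1] is
$$r=r^{\Phi_1},\qquad\text{where}\quad\Phi_1(P,W)=(PW-\delta)_+.$$

### 2.4 Problem statement

We say that a method returning a number $p$ has *ratio* $\rho$ if, on every instance with the given $\delta$,
$$p\le p^*\qquad\text{and}\qquad 1-p\le\rho\,(1-p^*).$$

**Problem 1.** Find the smallest ratio of the bound $r$.

To compare $r$ with other methods of similar cost, consider finite horizons and *layered* models. In these, $\mathbb X_1=X_0\sqcup\dots\sqcup X_N$ and the state at time $t\le N$ lies in $X_t$. Any model becomes layered when time is appended to its state.

**Definition 2 ($k$-expectation scheme).** A $k$-expectation scheme is a deterministic procedure that knows all data except $\mathbb T_1$ and $\pi_1$. For $t=N,\dots,0$, it names in one batch $k$ real functions on $X_t$ per location in $Q\setminus F$. It then receives their expectations under $\mathbb T_1(\cdot|x,u)$ for all $x\in X_{t-1}$ and all $u$, or under $\pi_1$ if $t=0$. At the end it returns a number.

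The functions may depend arbitrarily on earlier answers, and memory and computation are unrestricted. The recursion of [1] is a 1-expectation scheme.

**Problem 2.** Find the infimum $\rho_k(\delta)$ of the ratios of $k$-expectation schemes.

## 3 Quantifying the conservatism of the $(\epsilon,\delta)$-robust operator

### 3.1 The best guarantee

The following lemma is the usual robust dynamic programming argument, adapted to Definition 1.

**Lemma 1.** We have $p^*=r^\Phi$. If $\Psi\le\Phi$ and $N<\infty$, then the maximising inputs in (3) refine to a strategy with satisfaction probability at least $r^\Psi$ on every $\mathbf M_2$ with $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$.

The rule $\Phi_1$ restricts the threshold in (2) to $c\in\{0,1\}$. Its natural extension to $k$ expectations is
$$\Phi_k(P,W)=\max_{c\in\{0,1/k,\dots,1\}}\big(P\min(W,c)-\delta c\big).$$
Rounding the optimal threshold upwards gives
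$$\Phi-\delta/k\le\Phi_k\le\Phi.\tag{4}$$

**Lemma 2.** The rule $\Phi_k$ has ratio $1+1/k$. For $\delta<1/e$, its smallest ratio is at least $1+\big(1-e\delta\lceil\ln(k/\delta)\rceil\big)/k$.

### 3.2 The factor two

**Theorem 1.** For every finite abstraction, every automaton satisfying (A), every $\epsilon\ge0$ and every $N\le\infty$,
$$1-p^*\le1-r\le2\,(1-p^*).$$
As $\delta\to0$, the supremum of $(1-r)/(1-p^*)$ over these instances is
$$2-e\,\delta\ln(1/\delta)+O(\delta).$$

For example, if [1] certifies $0.9$, then no argument based on the same abstraction and the same $(\epsilon,\delta)$ alone can certify more than $0.95$.

One might hope to do better at the same cost by averaging a nonlinear function of the value, or one adapted to earlier steps. In the limit this does not help.

**Theorem 2.** For all $\delta\in(0,1)$,
$$2-17\,\delta^{1/4}\le\rho_1(\delta)\le2.$$
The lower bound already holds for bounded reachability in Markov chains with $\epsilon=0$.

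## 4 Robust satisfaction leveraging several expectations per step

### 4.1 Upper-bounding the ratio

The rule $\Phi_k$ keeps its error proportional to $\delta$ at every step. This is more than is needed, since an error proportional to the variance can also be afforded.

**Lemma 3.** Let $0\le\lambda<1/3$. A rule satisfying $\Phi-\lambda(\delta+\operatorname{Var})\le\Psi\le\Phi$ has ratio $1/(1-3\lambda)$, for all $N\le\infty$.

It therefore suffices to resolve the distribution of $W$ accurately near its mean and to compress the rest.

**Theorem 3.** There is an absolute constant $C$ with the following property. For each $k\ge2$ there are functions $\phi_1,\dots,\phi_k:[0,1]\to\mathbb R$ such that, for every $\delta$, some rule $\Psi\le\Phi$ depending only on $P\phi_1(W),\dots,P\phi_k(W)$ has ratio
$$1+C\,k^{-5/4}(\ln k)^{1/4}$$
on all the instances of Theorem 1. In particular, this is an upper bound on $\rho_k(\delta)$.

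### 4.2 Lower-bounding the ratio

**Theorem 4.** There is an absolute constant $c>0$ such that, for $k\ge2$ and $\delta\le c\,(k\ln k)^{-7/4}$,
$$\rho_k(\delta)\ge1+c\,(k\ln k)^{-5/4}.$$
This already holds for bounded reachability in Markov chains with $\epsilon=0$.

The exponent has a simple explanation. Take $m\approx k\ln k$ states whose values are spaced $\Delta$ apart. From most of them, an upward jump of probability $\delta$ can be hidden from $k$ expectations by downward jumps of total probability about $\delta\sqrt m$. This changes the trimmed expectation by about $\delta\Delta$, at the cost of variance $\delta\sqrt m\,(m\Delta)^2$. A value in $[0,1]$ can sustain this for $1/\delta$ steps if $m^{5/2}\Delta^2\lesssim1$. The accumulated discrepancy is then about $\Delta\approx m^{-5/4}$.

## 5 Computational remarks and toy example

When the kernel is stored explicitly, $\Phi$ can be evaluated by sorting, and Theorems 2 and 4 are no obstacle. Theorem 3 counts only expectations and has large constants. For small $k$, the rule $\Phi_k$ is the practical choice.

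**Toy example.** Let $\mathbf M_1$ have two states and independent outputs, which lie in a set $K\ne\mathbb Y$ with probability $\theta\in(\delta,1]$. Take $\epsilon=0$, $N=\infty$ and the reach-and-stay property $\Diamond\Box^{\le n-1}K$. The automaton records the length $q\in\{0,\dots,n\}$ of the current run in $K$. With
$$S(z)=\delta\sum_{i=1}^nz^{-i},$$
we have
$$p^*=\frac1{1+S(\theta-\delta)},\qquad\text{and}\qquad r=1-S(\theta)\ \text{ if }S(\theta)\le1.\tag{5}$$

For the first formula, put
$$U(q)=\frac{1+\delta\sum_{i=1}^q(\theta-\delta)^{-i}}{1+S(\theta-\delta)}.$$
This function is increasing, has $U(n)=1$, and satisfies $U(q)=(\theta-\delta)U(q+1)+(1-\theta)U(0)$. It is therefore the fixed point of (3) for $\Phi$, which is a $(1-\delta)$-contraction.

For the second formula, $U(q)=1-\delta\sum_{i=q+1}^n\theta^{-i}$ is a nonnegative solution of $U(q)=\theta U(q+1)+(1-\theta)U(0)-\delta$. It bounds the iterates of $\Phi_1$ from above. They are bounded from below by the untruncated linear iterates, which converge to $U$ because acceptance is almost sure.

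Now take $\Diamond\Box^{\le3}K$ and $\delta=0.03$, as in the game of tag of [1], and let $\theta=1/2$. Then $r=0.1$, whereas $p^*\approx0.475$.

## 6 Conclusions and future work

On finite abstractions and under (A), the operator of [1] overestimates the worst-case failure probability by a factor of at most two. For small $\delta$, beating this factor with a backward scheme requires more expectations per step, and the best achievable excess decays with exponent $5/4$.

A logarithmic gap remains between Theorems 3 and 4, and the limit of $\rho_2(\delta)$ is unknown. The lower bounds do not cover randomised schemes, adaptive queries within one step, or methods that learn a time-invariant kernel over many steps.

## A Additional proofs

### Proof of Lemma 1

Let $N<\infty$. The refined strategy tracks the location $q$ reached by the concrete trace and uses the maximising input in (3). We claim that, from a related pair with $q\notin F$ and $j$ steps left, it succeeds with probability at least $V_j(x_1,q)$.

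This is clear for $j=0$. For $j\ge1$, restrict the coupling to $\mathcal R$. Its first marginal is dominated by $\mathbb T_1(\cdot|x_1,u)$ and has mass at least $1-\delta$. On $\mathcal R$, the next concrete location lies in $\bar{\mathsf t}(q,x_1')$. By induction and (1), the success probability is at least
$$\Phi\big(\mathbb T_1(\cdot|x_1,u),W_{j-1}(\cdot,q)\big)\ge V_j(x_1,q).$$
The initial step is identical. Taking $\Psi=\Phi$ gives $p^*\ge r^\Phi$, also for $N=\infty$.

For the converse, run (3) with $\Phi$ and construct a finite $\mathbf M_2$ with states $(x,q,j)$. Such a state emits an output $y$ within $\epsilon$ of $h_1(x)$ for which $q'=\mathsf t(q,\mathsf L(y))$ attains the minimum in $W_j(x,q)$. Its transitions are as follows.

- If $q'\in F$ or $j=0$, the model continues as a copy of $\mathbf M_1$.
- Otherwise, under input $u$, it moves to $(x',q',j-1)$ with probability $\tilde P(x')$, where $\tilde P$ attains $\Phi(\mathbb T_1(\cdot|x,u),W_{j-1}(\cdot,q'))$. With the remaining probability $\delta$ it enters a trap whose outputs avoid $F$ forever. Such a trap exists by (A).

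Define the initial distribution in the same way. Relate $x$ to every non-trap state with first component $x$, use the identity interface, and couple the discarded mass with the trap. Then $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$, and ordinary dynamic programming on $\mathbf M_2$ gives the value $r^\Phi$.

For $N=\infty$, omit $j$ and use the increasing limit of $W_j$. It is a nonnegative solution of the Bellman equation of $\mathbf M_2$, so it bounds the maximal acceptance probability from above. ∎

### A comparison principle

Let $G:[0,1]\to[0,1]$ be continuous and nondecreasing with $G(1)=1$. It commutes with the minima and maxima in (3). Since $\Phi$ and $\Phi_1$ are monotone, induction on $j$ and Lemma 1 give two implications.

- **(C1)** If $\Phi(P,G(W))\le G(\Psi(P,W))$ for all $P,W$, then $p^*\le G(r^\Psi)$.
- **(C2)** If $G(0)=0$ and $G(\Phi(P,W))\le\Phi_1(P,G(W))$ for all $P,W$, then $G(p^*)\le r$.

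### Proof of Lemma 2

Let $G(v)=(kv+1)/(k+1)$. By (4),
$$\Phi(P,G(W))=\frac{k\Phi(P,W)+1-\delta}{k+1}\le G(\Phi_k(P,W)).$$
Now (C1) gives $1-p^*\ge\frac k{k+1}(1-r^{\Phi_k})$, and Lemma 1 gives $r^{\Phi_k}\le p^*$.

For the lower bound, use the toy example with $n=\lceil\ln(k/\delta)\rceil$. Since $S(1)\le k\le S(1/e)$, we can choose $\theta\in[1/e,1]$ with $S(\theta)=k$. The function $U(q)=\frac\delta k\sum_{i=1}^q\theta^{-i}$ satisfies
$$U(0)=0,\qquad U(n)=1,\qquad U(q)=\theta U(q+1)-\delta/k.$$
As $\Phi_k(P,W)\le(PW-\delta/k)_+$, it dominates all iterates, and so $r^{\Phi_k}=0$. By (5), the ratio on this instance is
$$1+\frac1{S(\theta-\delta)}\ge1+\frac{(1-\delta/\theta)^n}k\ge1+\frac{1-e\delta n}k.\qquad∎$$

### Proof of Theorem 1

By Lemma 2, only the refined upper bound remains. Put
$$b=\sqrt{24e\delta},\qquad\omega(s)=2e\ln\frac{1+b}{\sqrt s+b},\qquad\kappa=\frac{1+2e\delta}{1+\delta\omega(0)}.$$
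Then $\kappa=1-e\delta\ln(1/\delta)+O(\delta)$. Take $\delta\le1/e$ small enough that $\kappa\le1$.

On $[0,1]$, the function $\omega$ decreases to zero and satisfies $s\omega'(s)\ge-e$. Hence $g(s)=s(1+\delta\omega(s))$ is nondecreasing, with $g(s)\ge s$ and $g(1)=1$. We verify (C2) for
$$G(v)=g\big(((1+\kappa)v-\kappa)_+\big).$$
This gives $1-r\le(1+\kappa)(1-p^*)$, as required.

Let $Z=((1+\kappa)W-\kappa)_+$, $I=\Phi(P,Z)$ and $s=I-\kappa\delta$. Then $s\ge(1+\kappa)\Phi(P,W)-\kappa$. It therefore suffices to show that $g(s)\le Pg(Z)-\delta$ when $s>0$.

Let $a$ be the level at which $Z$ is trimmed in (1), so that $s\le I\le a\le1$. We have $Z\le a$ on the retained mass and $Z\ge a$ on the discarded mass. Thus
$$Pg(Z)\ge I\,(1+\delta\omega(a))+\delta a.$$
Using $1-\kappa=\kappa\delta\omega(0)-2e\delta$ and $\kappa\le1$, it is enough to prove
$$\underbrace{s\,(\omega(s)-\omega(a))}_{E_1}+\underbrace{\delta\,(\omega(0)-\omega(a))}_{E_2}\le a+2e\delta.$$

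Write $x=\sqrt s\le y=\sqrt a$. Then $E_2\le2e\delta y/b=by/12$. The inequality $2e\ln z\le z^2$ gives
$$E_1\le\Big(\frac{x(y+b)}{x+b}\Big)^2\le y^2-by\,\frac{y-x}{x+b}.$$
There are three cases.

- If $y\le b$, then $E_1\le y^2$ and $E_2\le2e\delta$.
- If $y>b$ and $x\le5y/6$, then $E_1\le y^2-by/12$.
- If $y>b$ and $x>5y/6$, then $E_1\le2ex^2\ln(y/x)\le2ex(y-x)\le\frac{11}{12}y^2$, and $E_2\le y^2/12$.

The required inequality holds in each case. ∎

### An adversary for the lower bounds

Consider layered Markov chains with a reachability property and $\epsilon=0$. Every layer contains a target state $\top$ and a sink $\bot$, each leading to its own copy in the next layer. The last layer contains nothing else. The *value* of $\top$ is $1$ and that of $\bot$ is $0$. The value of any other state is the trimmed expectation of the values in the next layer.

A *gadget* is a fixed finite sequence of layers with a root in the first one. It is played from the last layer to the first. In each round, $k$ functions on a layer are announced. For each state of the preceding layer other than $\top$ and $\bot$, the adversary then chooses two distributions $P^A,P^B$ that give these functions the same expectations. This produces two chains, $A$ and $B$.

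Call a real pair $(a,b)$ *confusable* if, on some gadget, the adversary can ensure that the root has value at most $a$ in $A$ and at least $b$ in $B$, whatever is announced. We allow $\top$ and $\bot$ themselves as roots. Increasing $a$ or decreasing $b$ preserves confusability.

Gadgets can be played in parallel, with their roots in any prescribed relative positions. Each simply uses the restriction of the announced functions to its own states. We can therefore build new layers on top of finitely many confusable pairs.

Finally, take the distributions at the root as initial distributions. A scheme receives identical answers on $A$ and $B$, so it returns the same number on both. By Lemma 1, this number is at most $a$. Hence
$$(a,b)\text{ confusable},\quad a<1,\quad 0<b<1\quad\Longrightarrow\quad\rho_k(\delta)\ge\frac{1-a}{1-b}.\tag{6}$$

### Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, let $\eta=(2\delta)^{1/4}$. We may assume $\eta\le1/8$, since the claim is otherwise trivial. Put
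$$\zeta=\eta^3,\qquad R=\eta^{-2},\qquad w=2(\zeta+\delta),\qquad\tau=\delta/w.$$

*One step.* Suppose that $(a,b)$ and $(a_0,b-\zeta)$ are confusable, with roots $s$ and $s_0$, and that $0\le b\le1/2$. We show that
$$\big((1-\tau)a+\tau a_0,\ (1-\delta)b\big)\quad\text{is confusable}.\tag{7}$$
Let $P'=(1-w)[s_0]+w[\top]$ and $P^A=(1-\tau)[s]+\tau P'$. Discarding the mass $\tau w=\delta$ at $\top$ shows that the new value in $A$ is at most $(1-\tau)a+\tau a_0$.

In $B$, the distribution $[s]$ gives a value of at least $(1-\delta)b$. The distribution $P'$ gives at least $(1-w)(b-\zeta)+w-\delta\ge b$. By (2), moving mass to $\top$ cannot lower the value. So every distribution on the broken line from $[s]$ through $[\top]$ to $P'$ gives at least $(1-\delta)b$.

The expectation of the announced function under $P^A$ lies between its expectations at the two ends of this line. The intermediate value theorem provides a matching $P^B$ on the line. This proves (7).

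*Iteration.* Put $b^\star=(1-\delta)(1/2-\eta)$ and $f(b)=e^{R(b-b^\star)}$. For $\theta\ge1$, let $\mathcal H(\theta)$ state that $(\theta f(b),b)$ is confusable for all $b\le1$. The cases $b\le0$ and $b\ge b^\star$ are witnessed by $\bot$ and $\top$. The same two roots give $\mathcal H(e^R)$.

Assume $\mathcal H(\theta)$. Let $0<b'<b^\star$ and $b=b'/(1-\delta)\le1/2-\eta$. By (7), the pair $(a',b')$ is confusable for
$$a'=\theta f(b)\big(1-\tau(1-e^{-\eta})\big).$$
Since $\delta=\eta\zeta/2$,
$$\tau(1-e^{-\eta})\ge\frac{\delta R\,(1-\eta/2)}{2(1+\eta/2)}\ge\frac{\delta R(1-\eta)}2.$$
Also $f(b)=f(b')e^{\delta Rb}$. Hence $a'\le\theta e^{-\delta R\eta/2}f(b')$, which proves $\mathcal H(\max\{1,\theta e^{-\delta R\eta/2}\})$.

After finitely many repetitions we obtain $\mathcal H(1)$. At $b=b^\star-\eta\ge1/2-3\eta$ we have $f(b)=e^{-1/\eta}\le\eta$. By (6),
$$\rho_1(\delta)\ge\frac{1-\eta}{1/2+3\eta}\ge2-14\eta\ge2-17\delta^{1/4}.\qquad∎$$

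### Proof of Lemma 3

Let $G(v)=2\lambda+(1-\lambda)v-\lambda v^2$, so that $G(1)=1$ and $0\le G'\le1$ on $[0,1]$. Let $\tilde P$ attain $v=\Phi(P,W)$. Then
$$\tilde PW^2\ge PW^2-\delta\ge\operatorname{Var}+v^2-\delta.$$
Consequently,
$$\Phi(P,G(W))\le\tilde PG(W)\le G(v)-\lambda(\delta+\operatorname{Var})\le G(\Psi(P,W)).$$
Apply (C1), and note that $1-G(z)=(1-z)(1-2\lambda-\lambda z)\ge(1-3\lambda)(1-z)$. ∎

### Proof of Theorem 3

Let $n=2^J$ be sufficiently large.

*A sketch that is exact on a window.* Let $b\ge n^{3/5}$ be an integer. There are vectors $g_1,\dots,g_n\in\mathbb R^{4b+2}$ such that, for all indices $i,i_0$, some vector $y$ satisfies
$$y\cdot g_i=1,\qquad y\cdot g_j=0\ \text{ if }j\ne i,\ |j-i_0|\le b,\qquad|y\cdot g_j|\le3\sqrt{\tfrac{\ln n}b}\ \text{ for all other }j.\tag{8}$$

To see this, take independent standard Gaussian vectors. Let $\Pi$ project onto the orthogonal complement of $\{g_j:j\ne i,\ |j-i_0|\le b\}$, and put $y=\Pi g_i/\|\Pi g_i\|^2$. The variable $\|\Pi g_i\|^2$ is chi-square with at least $2b+1$ degrees of freedom. It is therefore at least $b$, except with probability at most $e^{-b/8}$.

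Given such a $y$, each remaining $y\cdot g_j$ is centred Gaussian with variance at most $1/b$. It violates (8) with probability at most $2n^{-9/2}$. The total failure probability is at most $n^2e^{-b/8}+2n^{-3/2}<1$.

*The functions.* For $0\le l<J$ and $1\le i\le2^l$, let $H_{l,i}$ be the hat function of height one on the $i$-th dyadic cell of length $2^{-l}$. Choose vectors $g_{l,i}$ as in (8), with
$$b_l=\big\lceil n^{3/5}(2^l\ln n)^{1/5}\big\rceil.$$
Our functions of $z\in[0,1]$ are $z$, $z^2$, and the coordinates of $\sum_iH_{l,i}(z)g_{l,i}$ for each $l$. Their number is
$$2+\sum_{l<J}(4b_l+2)=O\big(n^{4/5}(\ln n)^{1/5}\big).$$

*Decoding.* The first two functions give $PW$ and $\operatorname{Var}$. Fix $l$, put $x_j=PH_{l,j}(W)\ge0$, and let cell $i_0$ contain $PW$. Chebyshev's inequality gives
$$\sum_{|j-i_0|>b_l}x_j\le4^l\operatorname{Var}/b_l^2.$$
The vector $\sum_jx_jg_{l,j}$ is known. Its inner product with the vector $y$ of (8) estimates any chosen $x_i$ with error at most
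$$3\sqrt{\ln n}\;4^l\,b_l^{-5/2}\operatorname{Var}\le3\cdot2^{3l/2}n^{-3/2}\operatorname{Var}.$$

Let $c\in\{0,1/n,\dots,1\}$. Successive linear interpolation on the dyadic grids gives
$$\min(z,c)=cz+\sum_{l<J}\alpha_lH_{l,i_l}(z),\qquad0\le\alpha_l\le2^{-l}/4.$$
At most one hat is needed per level, because $\min(z,c)$ is affine on every cell that does not contain $c$ in its interior. We thus obtain estimates $\hat E_c$ with
$$|\hat E_c-P\min(W,c)|\le\tfrac34n^{-3/2}\operatorname{Var}\sum_{l<J}2^{l/2}\le\frac{2\operatorname{Var}}n.$$

*The rule.* Define
$$\Psi=\Big(\max_c(\hat E_c-\delta c)-\frac{2\operatorname{Var}}n\Big)_+.$$
By (4), $\Phi-\frac4n(\delta+\operatorname{Var})\le\Psi\le\Phi$. Lemma 3 gives the ratio $1/(1-12/n)$.

For large $k$, a budget of $k$ functions allows $n$ of order $k^{5/4}(\ln k)^{-1/4}$. The finitely many remaining $k$ are covered by Lemma 2 after enlarging $C$. ∎

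### Proof of Theorem 4

Let $m\ge2^{16}$ be the least integer with $4(k+2)\log_2(1+m^4)\le m$, so that $m=O(k\ln k)$. Put
$$\Delta=m^{-5/4},\qquad\ell=m\Delta=m^{-1/4},\qquad\beta=10^{-4}\Delta.$$
Assume $\delta\le10^{-3}m^{-7/4}$. We show that $(1/2,\ 1/2+\beta/16)$ is confusable. By (6), this gives $\rho_k(\delta)\ge1+\beta/8$ and proves the theorem.

*Step 1: hiding an upward jump.* Suppose that $k$ functions are announced on states $1,\dots,m$. Let $\gamma_j\in\mathbb R^{k+2}$ list their values at $j$, followed by $1$ and $j$. On the span of these vectors, define
$$G_i=m^{-4}\sum_{j=1}^m\gamma_j\gamma_j^{\mathsf T}+\sum_{j\le i}\gamma_j\gamma_j^{\mathsf T}.$$
Then
$$\prod_{i=0}^{m-1}\big(1+\gamma_{i+1}^{\mathsf T}G_i^{-1}\gamma_{i+1}\big)=\frac{\det G_m}{\det G_0}\le(1+m^4)^{k+2}\le2^{m/4}.$$
Call $i\in\{1,\dots,m-1\}$ *good* if $\gamma_{i+1}^{\mathsf T}G_i^{-1}\gamma_{i+1}\le1$. At least $m/2$ indices are good.

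For a good $i$, the numbers $c_j=\gamma_j^{\mathsf T}G_i^{-1}\gamma_{i+1}$ satisfy
$$\gamma_{i+1}=\sum_{j\le i}c_j\gamma_j+m^{-4}\sum_jc_j\gamma_j,\qquad\sum_{j\le i}c_j^2+m^{-4}\sum_jc_j^2\le1.$$
By Cauchy–Schwarz, there is a signed measure
$$\nu=[i+1]+\nu'+\nu'',\qquad\operatorname{supp}\nu'\subset\{1,\dots,i\},\quad\|\nu'\|_1\le\sqrt m,\quad\|\nu''\|_1\le m^{-3/2},\tag{9}$$
which annihilates the announced functions and all affine functions of $j$. Its positive and negative parts $\nu^+,\nu^-$ have equal mass, at most $\sqrt m$. For the other indices $i$ we take $\nu=0$.

*Step 2: the induction.* For $0\le\theta\le\beta/16$, put
$$f_\theta(y)=y+\theta-\beta(y-\tfrac12)^2.$$
Let $\mathcal H(\theta)$ state that $(y,f_\theta(y))$ is confusable for all $y\in[1/8,7/8]$.

The pair $(y,y)$ is confusable: in both chains, move to $\top$ with probability $y+\delta$ and otherwise to $\bot$. This proves $\mathcal H(0)$. It also settles the case $|y-1/2|\ge1/4$ for every $\theta\le\beta/16$.

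It now suffices to derive from $\mathcal H(\theta)$ that, for each $a\in[1/4,3/4]$,
$$\big(a,\ f_\theta(a)+10^{-3}m^{-7/4}\big)\quad\text{is confusable}.\tag{10}$$
Finitely many repetitions then give $\mathcal H(\beta/16)$, and we take $y=1/2$.

Fix such an $a$ and define the affine function
$$\Lambda(y)=f_\theta(a)+f_\theta'(a)(y-a)-4\beta\ell^2.$$
It lies below $f_\theta$ on $[a-2\ell,a+2\ell]\subset[1/8,7/8]$. Its slope is at least $1/2$, and $\Lambda(0)\le\theta+\beta(a^2-1/4)\le\beta$. Therefore
$$\Phi(P,\Lambda(W))=\Lambda(\Phi(P,W))-\delta\Lambda(0)\ge\Lambda(\Phi(P,W))-\delta\beta.\tag{11}$$

*Step 3: the gadget.* Put $T=\lfloor1/(10\delta\sqrt m)\rfloor$ and $\sigma=2\delta m^{1/4}$. Then $T\delta\ge\ell^2/20$ and $T\sigma\le\ell/5$.

We use layers $t=0,\dots,T$, numbered in order of play, with states $0,1,\dots,m$. Define reference values
$$a_0^t=a-2\ell,\qquad a_i^t=a+\big(i-\tfrac{m+1}2\big)\Delta+(T-t)\sigma\quad(1\le i\le m).$$
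They all lie in $[a-2\ell,a+2\ell]$, and $a_i^t-a_0^t\ge\ell$ for $i\ge1$.

Every state of layer $0$, and state $0$ of every layer, is the root of a gadget supplied by $\mathcal H(\theta)$ at its reference value. We maintain the following bounds on the values in the two chains:
$$A_i^t\le a_i^t,\qquad B_i^t\ge\Lambda(a_i^t)-t\delta\beta+g_i^t,\qquad g_i^t\ge0.\tag{12}$$
At the supplied roots they hold with $g_i^t=0$.

Once the functions on layer $t$ are announced, give state $i\ge1$ of layer $t+1$ the distributions
$$P^A=\delta\nu^++\kappa[0]+\big(1-\delta\|\nu^+\|_1-\kappa\big)[i],\qquad P^B=P^A-\delta\nu,$$
where $\nu$ comes from Step 1. For $0\le\kappa\le3\delta\sqrt m$, both are probability measures with mass at least $1-4\delta\sqrt m$ at $i$. They agree on the announced functions and on $a^t$.

The term $\delta\nu^+$ shifts the mean of $a^t$ by at most $\delta\sqrt m\,\ell=\sigma/2$. By (2), $\Phi(P^A,a^t)$ is therefore at least $a_i^t-\sigma$ for $\kappa=0$, and at most $a_i^t-\sigma$ for $\kappa=3\delta\sqrt m$. By continuity we can choose $\kappa$ so that
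$$\Phi(P^A,a^t)=a_i^t-\sigma=a_i^{t+1}.$$
This preserves the first bound in (12).

*Step 4: the gain.* Let $i$ be good. In $P^A$ we may discard mass $3\delta/4$ at $i+1$ and mass $\delta/4$ at $i$. Hence
$$\Phi(P^A,a^t)\le P^Aa^t-\delta a_i^t-\tfrac34\delta\Delta.$$
By (9), $P^B$ has mass at most $\delta m^{-3/2}$ on the states above $i$. Taking $c=a_i^t$ in (2) gives
$$\Phi(P^B,a^t)\ge P^Ba^t-\delta a_i^t-\delta m^{-3/2}\ell\ge a_i^{t+1}+\tfrac12\delta\Delta.$$
If $i$ is not good, then $P^B=P^A$ and $\Phi(P^B,a^t)=a_i^{t+1}$.

In both cases, $\Phi(P^B,g^t)\ge(1-5\delta\sqrt m)\,g_i^t$. By superadditivity and (11), the second bound in (12) is preserved with
$$g_i^{t+1}=(1-5\delta\sqrt m)\,g_i^t+\tfrac14\delta\Delta\,\mathbf 1\{i\text{ is good in this round}\}.$$
At least half of the indices are good in each round, and $(1-5\delta\sqrt m)^T\ge1/2$. It follows that
$$\frac1m\sum_{i=1}^mg_i^T\ge\frac{T\delta\Delta}{16}.$$

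Finally, add a root that moves uniformly to the states $1,\dots,m$ of layer $T$ in both chains. By (2) and (12), its value in $A$ is at most $a$. Its value in $B$ is at least
$$f_\theta(a)-4\beta\ell^2+T\delta\Big(\frac\Delta{16}-\beta\Big)-\delta\ \ge\ f_\theta(a)+2\cdot10^{-3}\ell^2\Delta-\delta.$$
Since $\ell^2\Delta=m^{-7/4}$ and $\delta\le10^{-3}m^{-7/4}$, this proves (10). ∎
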